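# Multilevel LU and QR factorizations on nested square grids: a short cost analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grigori, Jacquelin and Khabou showed that dense LU and QR factorizations can meet the communication lower bounds of the Hierarchical Cluster Platform (HCP) model at every level, up to polylogarithmic factors. We reprove this by reorganizing the algorithms so that one induction bounds all their costs.

Consider $P$ cores arranged in a fixed number $l$ of nested square grids of sizes $P_1,\dots,P_l$, with sides that are powers of two, and let $\Lambda=\prod_k\log P_k$. For a nonsingular matrix of order $n\ge\Lambda^2\sqrt P$ and $O(n^2/P)$ memory per core, the volume at each level is within a constant factor of its lower bound, and the number of messages is within $O(\Lambda^2)$. The flop count is $(c+O(1/\Lambda))n^3/P$, where $c=2/3$ for LU with tournament pivoting and $c=10/3$ for QR with explicit $Q$. We work in exact arithmetic.

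**Key-words:** QR, LU, hierarchical platforms, tournament pivoting

## 1 Introduction

A large computer groups its cores into nodes and its nodes into larger units, and moving data becomes more expensive at each stage. A factorization designed for such a machine should therefore limit communication at all levels at once.

For a single level the problem is well understood. The lower bounds for matrix multiplication [3, 4] extend to most direct methods [5]. CAQR [6] and CALU [7] attain them up to logarithmic factors, and Tiskin [8] treats Givens QR and pairwise pivoting in a common framework.

For several levels, Demmel et al. [6] pointed out an obstacle: the subtasks of CAQR are not all smaller QR factorizations, so plain recursion does not apply. Two-level algorithms appear in [9, 10]. Grigori, Jacquelin and Khabou [1, 2] treated any number of levels with ML-CAQR and ML-CALU. Their analysis combines separate recursions for the factorizations, two kinds of QR update, triangular solves and matrix products. It then sums the one-level cost formulas over all recursive calls.

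In this note we remove the separate update routines. A node that has to update some columns receives the unfactored panel, appends those columns to it, and factors the panel again. An update is then a call of the routine being defined. The number of calls grows by a logarithmic factor per level, but their total weight, essentially height plus width, at most doubles. This inequality bounds flops, words and messages for both factorizations, and no cost formula from earlier work is needed.

The model and the level-by-level recursion come from [1]. Reduction trees and tournament pivoting come from [6, 7, 9], and the splitting of a tree update over a butterfly comes from [11]. Appending columns in order to transform them is a classical device. Our pivot search leaves rows in place, much like the row masking of [12].

Section 2 recalls the model and Section 3 gives the algorithms. Section 4 proves the cost bounds and recovers those of [1], up to constant factors in the communication terms.

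## 2 The Hierarchical Cluster Platform model

A node of level 1 is a core. A node of level $k+1$ is a $q_k\times q_k$ grid of nodes of level $k$, called its children. The whole machine is one node of level $l+1$. As in the cost analysis of [1], grids are square and reduction trees are complete binary trees, so each $q_k\ge2$ is a power of two. We write
$$P_k=q_k^2,\qquad P_k^*=P_k\cdots P_l,\qquad P=P_1^*,\qquad \Lambda_k=\prod_{j<k}\log P_j,\qquad \Lambda=\Lambda_{l+1}\ge2^l .$$
Logarithms are to base 2. Constants in $O(\cdot)$ are absolute unless $l$ is said to be fixed.

**Communication.** When a node sends data to a sibling, each of its descendants sends an equal share to its counterpart there. Sending $D$ words between nodes of level $r$ thus costs $DP_r^*/P_k^*$ words at each level $k\le r$. A node of level $k$ has memory $M_k=O(n^2/P_k^*)$, and a message of level $k$ holds at most $B_k\le M_k$ words. Along the critical path, $F$ counts flops, while $W_k$ and $S_k$ count the words and messages of level $k$.

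**Lower bounds.** A processor with memory $M$ that performs $G$ of the multiplications of a conventional LU factorization moves at least $G/(8\sqrt M)-M$ words [5, Theorem 2 and §3.2]. Section 4 of [5] gives the analogous bound for Householder algorithms that preserve the zeros they create. Following [1], regard a node of level $k$ as one processor, with $G=\Omega(n^3/P_k^*)$. Once $P_k^*$ exceeds a constant, this gives
$$W_k=\Omega\Big(\frac{n^2}{\sqrt{P_k^*}}\Big),\qquad S_k=\Omega\Big(\frac{n^2}{B_k\sqrt{P_k^*}}\Big).\tag{1}$$
We use (1) only for comparison.

**Data layout.** Fix $b_1=b\ge1$ and let $b_{k+1}=q_kb_k$. A *$k$-block* is a $b_k\times b_k$ matrix stored in a node of level $k$. A $(k+1)$-block is cut into $q_k\times q_k$ $k$-blocks, and child $(i,j)$ stores the one in position $(i,j)$.

An *$h\times w$ array* is a matrix of $h\times w$ blocks. When a node holds an $h\times w$ array, each child therefore holds an $h\times w$ array of smaller blocks. All blocks of a node are laid out alike, so the node can copy them or assemble them into new arrays without communication.

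In a *$k$-step*, each node of level $k$ sends at most one $k$-block to a sibling and receives at most one. By the rule above,
$$\text{an $r$-step costs } b_k^2 \text{ words and } \lceil b_k^2/B_k\rceil \text{ messages at each level } k\le r.\tag{2}$$
Broadcasting $x$ blocks along a grid row or column takes $O(x+\log q_k)$ $k$-steps, by pipelining them down a binary tree.

## 3 Multilevel algorithms

We use three routines, Reflect, Eliminate and Select. Each acts on the rows of an array in a way that *depends only on the first block column*, which we call the *panel*.

When describing a node of level $k+1$, we put $q=q_k$ and $d=\log q$. For $1\le s\le q$, *strip $s$* is the $s$-th column of $k$-blocks and *band $s$* is the $s$-th row of $k$-blocks. They lie in grid column $s$ and grid row $s$ respectively. The $q$ strips form the panel, and each routine spends one *round* on each of them.

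### 3.1 Multilevel QR factorization

**Reflect** multiplies the array on the left by an orthogonal matrix that makes the panel upper triangular. A core does this with $b$ Householder reflections. A higher node uses Algorithm 1.

> **Algorithm 1: Reflect.** For $s=1,\dots,q$:
> 1. Broadcast strip $s$ along the grid rows. Each child forms a local array from the blocks it received, followed by its own $w$ block columns. Bands $1,\dots,s-1$ are left out.
> 2. In every grid column, run a tournament with Reflect.

**Tournaments.** Number the children of a grid column $0,\dots,q-1$ cyclically, starting from grid row $s$. Each child calls the routine on its local array, and the first block row of the result is its *candidate*. A child with an empty array has no candidate.

The candidates then meet along a binary tree, in $d$ stages. A *match* stacks two candidates, the lower-numbered on top, and calls the routine on the stack. The first block row of the result advances in place of the upper candidate. A candidate without an opponent advances unchanged.

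A match of stage $i$ is shared by the $2^i$ children beneath it. Suppose that candidates consist of a leading block and $v$ further blocks. Child $x$ calls the routine on the two leading blocks together with those further block columns whose index is congruent to $x$ modulo $2^i$. It holds these blocks for one candidate from the previous stage. It receives those of the other from the child whose number differs from $x$ in the binary digit of value $2^{i-1}$.

At the end, the exchanges are run backwards. This returns the blocks to their owners, so child 0 holds the winner. The number of $k$-steps is at most
$$2\sum_{i=1}^d\big(1+\lceil v/2^i\rceil\big)=O(v+d).$$

**Lemma 1.** *Reflect meets its specification.*

*Proof.* We use induction on the level. The action of a recursive call depends only on its panel. Hence sharing a match does not change its result, and all grid columns apply the same orthogonal transformation, determined by strip $s$.

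The first calls reduce this strip to one triangular block per candidate. Each match annihilates the lower of two blocks, and the last triangular block lies in band $s$. Earlier strips are zero in the rows involved and stay zero. After $q$ rounds the panel is triangular, and only the panel has influenced the transformation. ∎

To factor a matrix $A$ stored as a $t\times t$ array, the machine calls Reflect on the trailing $h\times h$ array for $h=t,\dots,1$. This yields $R$. Applied to $(A\mid I)$, with calls of size $h\times(h+t)$, the same loop yields $(R\mid Q^T)$.

### 3.2 Multilevel LU factorization

**Eliminate** performs the steps of Gaussian elimination, without pivoting, that belong to the columns of the panel. It also returns the multipliers as a separate block column. A step with a zero pivot is skipped and has zero multipliers. Such a step *fails* if there is a nonzero entry below the pivot.

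A core does this directly. A higher node follows Algorithm 1 with step 2 replaced by:

> 2′. The children in grid row $s$ broadcast the first block row of their local arrays along the grid columns. Every other child places it on top of its own local array. All children call Eliminate, and grid column $s$ keeps the multipliers.

This is correct because the steps of round $s$ take their pivot rows from band $s$ and their multipliers from strip $s$, and each child has the parts of both that it needs.

Pivot selection must allow for rank-deficient submatrices, which occur even when $A$ is nonsingular. Say that a square matrix $V$ *covers* $X$ if no step fails when all columns of $\binom VX$ are eliminated. In that case $X$ is reduced to zero, so its rows lie in the row space of $V$.

For fixed $V$, elimination acts linearly on each lower row. So if $V$ covers $X$, it covers every matrix whose rows lie in the row space of $X$. Consequently,
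$$\text{if $V$ covers }\tbinom{V_1}{V_2}\text{ and each $V_i$ covers $X_i$, then $V$ covers }\tbinom{X_1}{X_2}.\tag{3}$$

**Select** leaves its array $C$ unchanged and returns one new block row. Each row of the output is zero or a copy of a row of $C$, and the leading block of the output covers the panel.

Select works on a scratch copy $Y$ of the panel. A core treats the columns of $Y$ in turn. If the column is zero, it outputs a zero row. Otherwise it finds an entry of largest modulus and outputs the corresponding row of $C$. It then subtracts multiples of that row of $Y$ from all rows of $Y$, itself included, so as to annihilate the column. A higher node does the same with strips.

> **Algorithm 2: Select.** For $s=1,\dots,q$:
> 1. Broadcast strip $s$ of $Y$, denoted $Z$, along the grid rows. Each child forms its part of $(Z\mid Y\mid C)$, with all rows present.
> 2. In every grid column, run a tournament with Select. Let $(Z_s\mid Y_s\mid C_s)$ be the winner. Then $C_s$ is band $s$ of the output.
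> 3. Broadcast $(Z_s\mid Y_s)$ along the grid columns. Each child places it on top of its part of $(Z\mid Y)$ and calls Eliminate, which updates $Y$.

**Lemma 2.** *Select meets its specification.*

*Proof.* We use induction on the level. As in Lemma 1, all grid columns choose the same rows, and the choice depends only on the panel $X$. By (3), $Z_s$ covers $Z$.

Let $V$ be the leading block of the output, and consider the elimination of $\binom VX$. Until it becomes the pivot row, a row of $V$ either stays zero or evolves exactly like the row of $X$ from which it was copied.

Suppose that $s-1$ strips have been eliminated without failure, and that $X$ has become the matrix $Y$ at the start of round $s$. The next pivot rows are then $Y_s$, and the later rows of $V$ are zero or rows of $Y$. Since $Z_s$ covers $Z$, strip $s$ is eliminated without failure, and $X$ becomes the next $Y$. Hence $V$ covers $X$.

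The same argument, with strips one column wide, proves the case of a core. ∎

Let $A$ be a nonsingular $t\times t$ array. For $h=t,\dots,1$, the machine makes four calls on the trailing $h\times h$ array, whose panel we denote by $X$.

1. *Choose the pivots.* Let $V=\mathrm{Select}(X)$. The trailing array is a nonsingular Schur complement, so $X$ has full column rank. Since $V$ covers $X$, it is nonsingular and consists of distinct rows of $X$.

2. *Mark them.* In this call and the previous one, let every entry carry the index of its row of $X$, which at most doubles the data. Call Eliminate on a copy of $\binom VX$. The core that forms a multiplier knows the indices of both rows involved. In place of the multiplier, it records 1 if they agree and 0 otherwise. The lower $h$ blocks form a matrix $E$ with $E_{ij}=1$ exactly when row $i$ is the $j$-th pivot.

3. *Move them to the top.* Call Reflect on $E$ followed by the last $h$ block rows of the matrix, earlier multipliers included. Each column of the panel has at most one nonzero entry, so the cores can use row interchanges as their reflections. This property passes to all recursive calls, and the transformation is a permutation. The ones of $E$ lie in distinct rows, so its triangular form is $\binom I0$. Thus $V$ arrives on top.

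4. *Update.* Call Eliminate on the trailing array and store the multipliers in the annihilated positions. No step fails, since $V$ covers $X$.

The result is $\Pi A=LU$, with the permutation $\Pi$ chosen by recursive tournament pivoting.

## 4 Performance model

### 4.1 Recursive cost of a call

Define the *weight* of a call on an $h\times w$ array at level $r$ as
$$\mu=h+w+p_r,\qquad p_r=6(\Lambda_r-1).$$
Since $\Lambda_{k+1}=2d\Lambda_k$ with $d=\log q_k\ge1$, we have
$$p_{k+1}\ge 2d\,p_k+6d.\tag{4}$$
Put $\kappa=4$ for Reflect and $\kappa=2$ for Eliminate. Put $\kappa=0$ for Select and for Reflect with interchanges.

**Lemma 3.** *A call of weight $\mu$ on an $h\times w$ array at level $r$ takes at most $b_rb^2\big(\kappa hw+O(2^r\mu)\big)$ flops. For each $k<r$, it takes $O(2^{r-k}\mu\,b_r/b_k)$ $k$-steps.*

*Proof.* A core performs $b$ steps on an $hb\times wb$ matrix. Each costs at most $b^2(\kappa hw+O(h+w))$ flops, which settles $r=1$.

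Let $r>1$ and $d=\log q_{r-1}$. The broadcasts and exchanges of one round take $O(h+w+d)=O(\mu)$ $(r-1)$-steps. The children work simultaneously, and each makes calls of at most the following sizes.

| Routine | Main call | Match of stage $i\le d$ | Extra Eliminate |
|---|---|---|---|
| Reflect | $h\times(w+1)$ | $2\times(1+\lceil w/2^i\rceil)$ | none |
| Eliminate | $(h+1)\times(w+1)$ | none | none |
| Select | $h\times(w+2)$ | $2\times(1+\lceil (w+1)/2^i\rceil)$ | $(h+1)\times2$ |

Mark the parameters of these calls with primes. In all three cases $\sum\kappa'h'w'\le\kappa hw+O(\mu)$, and by (4),
$$\begin{aligned}\sum\mu'&\le(h+w+2)+\sum_{i=1}^d\Big(4+\frac w{2^i}\Big)+(h+3)+(d+2)p_{r-1}\\&\le2(h+w)+9d+3d\,p_{r-1}\ \le\ 2\mu.\end{aligned}\tag{5}$$

There are $b_r/b_{r-1}$ rounds. Write the flop bound as $b_rb^2(\kappa hw+c_r\mu)$. Then (5) gives $c_r\le2c_{r-1}+O(1)$, so $c_r=O(2^r)$.

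For fixed $k$, write the bound on $k$-steps as $a_r\mu\,b_r/b_k$. Then $a_{k+1}=O(1)$, and (5) gives $a_r\le2a_{r-1}$ for $r>k+1$. ∎

### 4.2 Global cost of the factorizations

**Theorem.** *Let each $q_k\ge2$ be a power of two, and let $t\ge\Lambda$ be an integer. Let $A$ be a real matrix of order $n=tb\sqrt P$, stored as a $t\times t$ array. In exact arithmetic, the algorithms of Section 3 compute $A=QR$ and, for nonsingular $A$, $\Pi A=LU$. They use $O(n^2/P)$ words per core, and for $1\le k\le l$,*
$$F\le\Big(c+O\Big(\frac{2^l}t\Big)\Big)\frac{n^3}P,\qquad W_k=O\Big(2^{l-k}\frac{n^2}{\sqrt{P_k^*}}\Big),$$
$$S_k=O\Big(2^{l-k}\Big(\frac{n^2}{B_k\sqrt{P_k^*}}+t^2\sqrt{P_k^*}\Big)\Big).$$
*Here $c=2/3$ for LU, $c=4/3$ for $R$ alone, and $c=10/3$ for $R$ and $Q^T$. For QR, the variant in Appendix A replaces $2^l$ by $l^2$ and $2^{l-k}$ by $l-k+1$.*

*Proof.* The machine makes $O(t)$ calls at level $l+1$. Each has weight $O(t)$, because $t\ge\Lambda$.

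The sum of $\kappa hw$ over these calls is $ct^3+O(t^2)$, by evaluating $\sum2h^2$, $\sum4h^2$ or $\sum4h(h+t)$. Since $b_{l+1}b^2t^3=n^3/P$, Lemma 3 gives the bound on $F$.

Since $b_{l+1}/b_r=\sqrt{P_r^*}$, there are $O(2^{l-r}t^2\sqrt{P_r^*})$ $r$-steps. These bounds decrease geometrically in $r$, so their sum over $r\ge k$ is $O(2^{l-k}t^2\sqrt{P_k^*})$. Now (2), with $b_k^2=n^2/(t^2P_k^*)$, gives the bounds on $W_k$ and $S_k$.

Finally, $h$ and $w$ grow by $O(1)$ per level, so they remain $O(t)$. Each of the $l+1\le t$ nested calls needs $O(h+w+d)=O(t)$ extra blocks per core. A core therefore holds $O(t^2b^2)=O(n^2/P)$ words. ∎

A nonsingular matrix of any order $n\ge t^2\sqrt P$ can be padded to $\mathrm{diag}(A,I)$. This multiplies $n$ by at most $1+1/t$ and preserves the bounds. For $t=\Lambda$, this is the range in which the block size $n/(\Lambda^2\sqrt P)$ of [1] is at least 1.

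**Optimality.** Fix $l$ and take $t=\Lambda$. Every $W_k$ is then within a constant factor of (1). Since $B_k=O(n^2/P_k^*)$, every $S_k$ is within a factor $O(\Lambda^2)$ of (1), whatever the buffer sizes.

**The explicit bounds of [1].** Except for $S_1$ in QR, the formulas of [1, §4] charge $D/B_k$ messages for $D$ words, without rounding up. With that convention our term $t^2\sqrt{P_k^*}$ disappears. The theorem then gives those formulas for all $l$, up to absolute constant factors in the communication terms.

- For QR, [1] gives $F\le(4+O(l/\Lambda))n^3/P$ and, with $B_1=M_1$, a bound on $S_1$ of order $l\Lambda^3\sqrt P$. Its other bounds exceed (1) by factors of order at least $l-k+1$. With $t=\Lambda$ we obtain $S_1=O(l\Lambda^2\sqrt P)$ and factors $O(l-k+1)$. Our flop coefficient $10/3+O(l^2/\Lambda)$ is at most $4+O(l/\Lambda)$, because $\Lambda\ge2^l$.

- For LU with $l\ge2$, the communication bounds of [1] exceed (1) by factors of order at least $2^l$. Ours exceed it by $O(2^{l-k})$, for every $t$. The flop coefficient in [1] is at least $\frac23+\frac{27}{128}(\frac38)^{l-2}$. Ours is smaller for $t=\max(\Lambda,K6^l)$, with a suitable absolute constant $K$.

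## 5 Conclusion

When nodes refactor the panel in order to update their own columns, the multilevel factorizations recurse only into smaller copies of the same routines. Inequality (5) then controls their cost at every level. This reproves the attainability result of [1] and, for a fixed number of levels, removes the logarithmic factors from the volume.

The bounds concern the reorganized algorithms of Section 3, which differ from the pseudocode of [1]. We have not tracked the numerical constants in the communication terms, and we make no claim about the stability experiments or performance predictions of that paper.

## References

[1] L. Grigori, M. Jacquelin, A. Khabou. Multilevel communication optimal LU and QR factorizations for hierarchical platforms. INRIA RR-8270, arXiv:1303.5837, 2013.

[2] L. Grigori, M. Jacquelin, A. Khabou. Performance predictions of multilevel communication optimal LU and QR factorizations on hierarchical platforms. ISC, 2014.

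[3] J.-W. Hong, H. T. Kung. I/O complexity: the red-blue pebble game. STOC, 1981.

[4] D. Irony, S. Toledo, A. Tiskin. Communication lower bounds for distributed-memory matrix multiplication. *J. Parallel Distrib. Comput.* 64, 2004.

[5] G. Ballard, J. Demmel, O. Holtz, O. Schwartz. Minimizing communication in linear algebra. arXiv:0905.2485, 2009.

[6] J. Demmel, L. Grigori, M. Hoemmen, J. Langou. Communication-optimal parallel and sequential QR and LU factorizations: theory and practice. arXiv:0806.2159, 2008.

[7] L. Grigori, J. Demmel, H. Xiang. CALU: a communication optimal LU factorization algorithm. *SIAM J. Matrix Anal. Appl.* 32, 2011.

[8] A. Tiskin. Communication-efficient parallel generic pairwise elimination. *Future Gener. Comput. Syst.* 23, 2007.

[9] S. Donfack, L. Grigori, A. Khabou. Avoiding communication through a multilevel LU factorization. Euro-Par, 2012.

[10] J. Dongarra et al. Hierarchical QR factorization algorithms for multi-core cluster systems. arXiv:1110.1553, 2011.

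[11] G. Ballard, J. Demmel, L. Grigori, M. Jacquelin, H. D. Nguyen, E. Solomonik. Reconstructing Householder vectors from tall-skinny QR. Report UCB/EECS-2013-175, 2013.

[12] G. Kwasniewski et al. On the parallel I/O optimality of linear algebra kernels: near-optimal matrix factorizations. arXiv:2108.09337, 2021.

## A Appendix: dependence of the QR bounds on the number of levels

This variant matters only when $l$ is unbounded. It uses the classical expression of a matrix product as a Schur complement.

In a match of Reflect, a child holds two block rows $(Z\mid C)$, where $C=\binom{C_1}{C_2}$ has at most $\lceil w/2^i\rceil$ block columns. Replace its call by three calls. First, Reflect on the $2\times3$ array $(Z\mid I)$ gives $GZ$ and the orthogonal matrix $G=(G_1\mid G_2)$. Next, starting from $D=0$, call Eliminate on
$$\begin{pmatrix}I&C_j\\-G_j&D\end{pmatrix},\qquad j=1,2.$$
Each call adds $G_jC_j$ to $D$, so at the end $D=GC$.

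Consider one round of a call of weight $\mu$ at level $k+1$. By (4), its Reflect calls have total weight at most
$$(h+w+1+p_k)+d(5+p_k)\le\mu,$$
and its Eliminate calls have total weight at most $2(w+5d+dp_k)\le2\mu$. The estimate $\sum\kappa'h'w'\le4hw+O(\mu)$ still holds.

A round of Eliminate makes a single call, whose weight does not exceed that of its parent. In the notation of Lemma 3, Eliminate therefore has $a_r=O(1)$ and $c_r=O(r)$. For Reflect it follows that
$$a_r\le a_{r-1}+O(1),\qquad c_r\le c_{r-1}+O(r).$$
Hence $a_r=O(r-k)$ for the $k$-steps, and $c_r=O(r^2)$. The proof of the theorem applies unchanged with these values. ∎
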